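\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remarks}[definition]{Remarks}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem*{main}{Main Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Attractive without Scaling: Equilibrium Sets and Stability of Monotone Economic Systems under a Pointwise Spectral Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bifulco, Gl\"uck, Krebs and Kukharskyy proved up-to-scale uniqueness and global stability for fixed point systems that are monotone, connected, self-interacting and invariant under a scaling of the variables. We remove the scaling assumption. Let $F$ be a continuously differentiable self-map of the open positive orthant that has a fixed point and is monotone for some orthant order. Suppose that its elasticity matrix has spectral radius at most one at each point, and is primitive, up to signs, at the equilibria. We prove that the equilibria form a single point or a strictly monotone curve, that each is Lyapunov stable, and that the iterates of $F$ converge from every initial value. No common norm, conserved quantity or bound on the orbits is assumed. The spectral bound is necessary if stability is to hold for all values of the multiplicative constants of the model. The description of the equilibrium set also holds without monotonicity, under a condition on principal minors. We apply the theorem to the inversion of gravity models with per-unit trade costs.

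\bigskip\noindent
\textit{JEL codes:} C62, D50, F11\\
\textit{Keywords:} Uniqueness, stability, monotone maps, Walras' law, per-unit trade costs
\end{abstract}

\section{Introduction}

How does one solve a trade model in which freight is charged per ton, so that doubling all factory prices does not double all delivered prices? In practice one writes the model as $x=F(x)$, makes a guess and iterates. But will the iteration settle down, and how many solutions can it settle on? For models that are invariant under a change of num\'eraire, Bifulco, Gl\"uck, Krebs and Kukharskyy (2022), henceforth BGKK, give a convenient answer. If $F$ scales, has an irreducible Jacobian with a matching sign pattern, and has a fixed point, then the equilibrium is unique up to scale. If some variable also interacts with itself, the equilibria are stable.\footnote{We use their notion of stability. Every equilibrium is Lyapunov stable, meaning that orbits which start close enough to it remain close to it, and every orbit converges to some equilibrium.} Scaling is essential to their proof, because it supplies one norm in which the whole system is non-expansive.

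Our main contribution is to show that these conclusions do not depend on scaling. The hypotheses of BGKK imply that the matrix of elasticities of $F$ has spectral radius one at every point. We keep only the inequality ``at most one'', checked at each point separately. For a monotone, continuously differentiable $F$ that has an equilibrium, and whose variables are connected and aperiodic at the equilibria, this bound implies stability. The ray of equilibria is replaced by a point or a strictly monotone curve. The bound is also the weakest possible: if it fails at a single point, some choice of the multiplicative constants of the model produces an unstable equilibrium. The statement about the equilibrium set holds for non-monotone systems too, under a condition on principal minors.

The difficulty is to show that orbits are bounded. Without scaling, the curve of equilibria may run into the boundary of the orthant, so an initial value need not lie between a subsolution and a supersolution. Our proof combines (i) a comparison principle, which turns the linearization at one equilibrium into an approximate Walras' law valid far from it; (ii) running maxima of the orbit, which remove fast oscillations; and (iii) a potential, built from one function for each subset of the variables, whose decrease pays for the errors in (i). Once orbits are bounded, (iv) an order argument gives convergence.

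As an illustration, we consider the recovery of factory prices from sales in a gravity model with per-unit trade costs. For a connected trade network and data that the model can reproduce, the usual multiplicative update converges from every starting point. Already with two countries this update can be expansive in every norm on log prices. A second, short application concerns constant-elasticity networks that do not scale.

\paragraph*{Related literature.}
After a change of variables, the maps of BGKK are order-preserving and homogeneous. For such maps, nonlinear Perron--Frobenius theory gives uniqueness and convergence from conditions at a single fixed point (Nussbaum, 1988; Lemmens and Nussbaum, 2012). It has been extended to non-smooth and to subhomogeneous maps (Akian, Gaubert and Nussbaum, 2016; Lins, 2023a,b). All of this rests on non-expansiveness in Hilbert's or Thompson's metric. Cao and Wang (2026) dispense with monotonicity, but require a ray-preserving map that contracts Hilbert's metric. Allen, Arkolakis and Li (2024) bound the elasticities by one matrix that is valid on the whole domain. \'Cwiszewski and Kryszewski (2026) prove existence under such a bound when its spectral radius is one. Our theorem asks for neither a metric nor a uniform bound. It contains the theorem of BGKK, but not the non-smooth or non-monotone convergence results just cited.

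In the theory of monotone dynamical systems, Dancer and Hess (1991) show that stable fixed points of strongly order-preserving maps lie on an ordered arc and that \emph{precompact} orbits converge. Step (iv) follows this pattern. Control of the orbits is usually assumed, or obtained from a first integral (Mierczy\'nski, 1987), from surjectivity of an M-function (Rheinboldt, 1970), or from separable weights (Coogan, 2019). To our knowledge, it has not been derived from the pointwise bound alone in the critical case where the spectral radius equals one, which is the case of BGKK. For general maps, even a strict pointwise bound allows unbounded orbits (Cima et al., 1997).

Our description of the equilibrium set refines classical arguments of Gale and Nikaido (1965) and Mor\'e and Rheinboldt (1973). Gowda and Sznajder (1999) prove connectedness of such sets when they have a bounded component, which we do not assume.

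Section~\ref{sec:main} states the theorem and Section~\ref{sec:app} applies it. The proofs are in the appendix, whose core is Theorem~\ref{thm:bounded}.

\section{Mathematical main result}\label{sec:main}

Let $N\ge1$ and let $F:\R^N_{++}\to\R^N_{++}$ be continuously differentiable. An \emph{equilibrium} is a solution of
\begin{equation}\label{eq:fp}
x^*=F(x^*).
\end{equation}
Let $E(x)$ be the matrix of elasticities, $E_{jk}(x)=\partial\ln F_j(x)/\partial\ln x_k$. We write $\abs{A}$ for the entrywise modulus of a matrix and $\rho(A)$ for its spectral radius. Products and powers of vectors are taken componentwise. As in BGKK, $F$ \emph{scales with exponent} $u\in\R^N$ if $F(c^ux)=c^uF(x)$ for all $x$ and all numbers $c>0$. Instead of scaling, we use the following properties.

\begin{definition}\label{def}
\begin{enumerate}[(a)]
\item $F$ is \emph{non-amplifying} if, for each $x$, all principal minors of $I-E(x)$ are non-negative.
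\item $F$ is \emph{linked at} $x$ if all principal minors of $I-E(x)$ of order less than $N$ are positive.
\item $F$ is \emph{monotone} if there are signs $\sigma_1,\dots,\sigma_N\in\{-1,1\}$ such that $\sigma_j\sigma_kE_{jk}(x)\ge0$ for all $j,k$ and $x$.
\item $F$ is \emph{aperiodic at} $x$ if $\abs{E(x)}$ is primitive, that is, if one of its powers has only positive entries.
\end{enumerate}
\end{definition}

\begin{remarks}\label{rem}
\begin{enumerate}[(a)]
\item If $\rho(\abs{E(x)})\le1$ for all $x$, then $F$ is non-amplifying. It is then linked wherever $\abs{E(x)}$ is irreducible or has spectral radius less than one. For monotone $F$ we have $\rho(E)=\rho(\abs E)$, and these sufficient conditions are also necessary. See Lemma~\ref{lem:matrix}.
\item To verify the spectral bound it suffices to find, for each $x$, a positive vector $v$ with $\abs{E(x)}v\le v$ or $v^\tp\abs{E(x)}\le v^\tp$. The vector may depend on $x$ in any way. Scaling gives a constant vector of the first kind. In Section~\ref{sec:unit}, budget constraints give a varying vector of the second kind.
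\item The hypotheses of BGKK imply ours. They assume that $F$ is monotone, that $\abs{E(x)}$ is always irreducible, and that $F$ scales with some $u\ne0$ satisfying $\sigma_ju_j\ge0$. Differentiating the scaling identity gives $E(x)u=u$, hence $\abs{E(x)}\abs u=\abs u$ and $\rho(\abs{E(x)})=1$. For stability they also assume a non-zero diagonal entry, which makes an irreducible matrix primitive.
\end{enumerate}
\end{remarks}

\begin{main}
Assume that $F$ is non-amplifying, has an equilibrium $x^*$, and is linked at every equilibrium.
\begin{enumerate}[\upshape (i)]
\item \emph{Uniqueness up to one parameter.} Either $x^*$ is the only equilibrium, or the equilibria form a continuously differentiable curve, parametrized by an interval, along which every coordinate is strictly monotone. In the second case, $1$ is an eigenvalue of $E$ at every equilibrium. If $F$ scales with an exponent $u\neq0$, the equilibria are exactly the vectors $c^ux^*$ with $c>0$.
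\end{enumerate}
Assume in addition that $F$ is monotone.
\begin{enumerate}[\upshape (i)]
\setcounter{enumi}{1}
\item \emph{Lyapunov stability and attractivity.} Every equilibrium is Lyapunov stable, and every orbit $(F^n(x))_{n\ge0}$ stays in a compact subset of $\R^N_{++}$. If the equilibrium is unique, or if $F$ is aperiodic at every equilibrium, then $F^n(x)$ converges to an equilibrium for every $x\in\R^N_{++}$.
\end{enumerate}
\end{main}

Productivities, tastes and endowments often multiply the components of $F$ by constants, which leaves $E$ unchanged. If stability is required for all such constants, the theorem becomes a characterization.

\begin{corollary}\label{cor}
Let $F$ be monotone, and aperiodic at every point. The following are equivalent.
\begin{enumerate}[\upshape (i)]
\item $\rho(E(x))\le1$ for every $x\in\R^N_{++}$.
\item For every $c\in\R^N_{++}$, every fixed point of $cF$ is Lyapunov stable.
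\item For every $c\in\R^N_{++}$ such that $cF$ has a fixed point, its fixed points are Lyapunov stable and every orbit of $cF$ converges to one of them.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:proof}.

The other assumptions of part (ii) cannot be dropped either. The map $(x_1x_2,x_2)$ is not linked, the map $(x_2,x_1)$ is not aperiodic, and the scalar map $x^{-2}$ is not monotone. Each has non-convergent orbits, and each is non-amplifying. Aperiodicity can, however, be obtained by damping. For $0<\theta<1$, the map $x^{1-\theta}F(x)^\theta$ has the same equilibria as $F$ and inherits properties (a)--(c). If there are several equilibria, its elasticity matrix at each of them is irreducible with a positive diagonal. So the damped iteration converges without assumption (d).

\section{Applications to trade models}\label{sec:app}

\subsection{Gravity with per-unit trade costs}\label{sec:unit}

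\paragraph{Setup and Demand}
There are $N\ge2$ countries $i$ and finitely many markets $m$, such as destination--sector pairs. Market $m$ spends $X_m>0$ and has CES demand with trade elasticity $\theta_m>0$. If country $i$ charges the factory price $p_i$, the delivered price is
\[
P_{im}=\tau_{im}p_i+t_{im}.
\]
Here $\tau_{im}>0$ is an iceberg cost and $t_{im}\ge0$ is a per-unit cost in terms of an outside good. Irarrazabal, Moxnes and Opromolla (2015) document the importance of such costs. Given weights $a_{im}\ge0$, market shares and sales at delivered prices are
\[
s_{im}(p)=\frac{a_{im}P_{im}^{-\theta_m}}{\sum_k a_{km}P_{km}^{-\theta_m}},
\qquad D_i(p)=\sum_m X_ms_{im}(p).
\]
We assume that the bipartite graph joining $i$ to $m$ whenever $a_{im}>0$ is connected.

\paragraph{Equilibrium}
To take the model to data, one looks for prices that reproduce observed sales $Y_i>0$, so that $D_i(p)=Y_i$ for all $i$. We assume that such prices exist. They are the fixed points of
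\begin{equation}\label{eq:update}
F_i(p)=p_i\left(\frac{D_i(p)}{Y_i}\right)^{1/\Theta},\qquad\Theta\ge\max_m\theta_m,
\end{equation}
an update of the type used by Berry, Levinsohn and Pakes (1995).

\paragraph{Uniqueness and Convergence}
Let $\chi_{km}=\tau_{km}p_k/P_{km}\in(0,1]$. With $\delta_{ik}$ the Kronecker symbol, differentiation gives
\[
E_{ik}(p)=\delta_{ik}-\frac{1}{\Theta D_i}\sum_mX_m\theta_m\,s_{im}(\delta_{ik}-s_{km})\chi_{km}.
\]
An off-diagonal entry is non-negative, and is positive when the two countries share a market. Moreover $E_{ii}\ge\sum_mX_ms_{im}^2/D_i>0$. So $F$ is monotone and aperiodic everywhere. Shares sum to one in each market, which gives
\[
D(p)^\tp E(p)=D(p)^\tp,\qquad\text{hence}\qquad\rho(E(p))=1 .
\]
The Main Theorem applies. Prescribing any one price leaves at most one solution, every solution is Lyapunov stable, and the iteration \eqref{eq:update} converges to a solution from every positive price vector.

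\paragraph{Previous Literature}
Uniqueness given one price also follows from the connected substitutes condition of Berry, Gandhi and Haile (2013), and Bonnet et al.\ (2022) invert non-additive demand systems by matching algorithms. What we add is global convergence of the plain update, with no normalization.

A small case shows why earlier criteria do not give this. Take two countries and one market, with $X$, $\theta$, $\Theta$ and all $a_i,\tau_i$ equal to one, $t=(0,1)$ and $Y=(\frac12,\frac12)$. Then
\[
F(p)=\frac{2p_1}{1+p_1+p_2}\,(1+p_2,\;p_2),\quad
E(2,1)=\begin{pmatrix}\frac12&\frac14\\[2pt]\frac12&\frac34\end{pmatrix},\quad
E(12,3)=\begin{pmatrix}\frac14&\frac9{16}\\[2pt]\frac14&\frac{13}{16}\end{pmatrix}.
\]
The two matrices have the fixed vectors $(1,2)$ and $(3,4)$, so $F$ scales with no non-zero exponent. Their row sums are not constant, so $F$ does not preserve rays. Their average $\bar E$ satisfies $\det(I-\bar E)=-1/64$, so $\rho(\bar E)>1$. Hence $F$ is non-expansive in no norm on log prices, and no constant matrix of spectral radius at most one dominates all its elasticity matrices. Finally, $F(p)\ge p$ forces $p_1=1+p_2$. A starting point with $p_1\le1$ therefore lies above no subsolution, and monotonicity alone does not keep its orbit away from the boundary.

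\subsection{Constant elasticities without scaling}

Part (i) needs no sign pattern. Consider the networks of Allen, Arkolakis and Li (2024),
\[
x_{ih}=\sum_{j=1}^JK_{ijh}\prod_{k=1}^Hx_{jk}^{\alpha_{hk}},\qquad K_{ijh}>0,
\]
and let $\abs\alpha$ be irreducible with $\rho(\abs\alpha)=1$. In a footnote, BGKK observe that their theorem does not apply when $\rho(\alpha)<1$, and that one expects outright uniqueness in that case. This now follows quickly.

The elasticities are $\omega_{ijh}\alpha_{hk}$, where $\omega_{ijh}>0$ and $\sum_j\omega_{ijh}=1$. So $\abs E$ is irreducible and fixes the vector obtained by repeating the Perron vector of $\abs\alpha$. Part (i) therefore applies. If there are two equilibria, then $Er=r$ at one of them, for a vector $r$ without zero entries (Lemma~\ref{lem:matrix}(c)). We now use the domination argument of BGKK. Multiplying $\abs r\le\abs E\abs r$ by the left Perron vector of $\abs E$ shows that equality holds. Thus $\operatorname{sgn}(r_{ih})\,\alpha_{hk}\operatorname{sgn}(r_{jk})=\abs{\alpha_{hk}}$ for all indices. Taking $i=j$ shows that $\alpha$ is similar to $\abs\alpha$. Hence there is at most one equilibrium when $\rho(\alpha)<1$.

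\section{Conclusion}

Consider a smooth monotone system whose variables are connected and aperiodic. We have shown that its equilibria are stable, for all values of the multiplicative constants that admit one, exactly when its elasticity matrix has spectral radius at most one at each point. Scaling is one way to obtain this bound, and a budget constraint is another. Like BGKK, we assume that an equilibrium exists and we need monotonicity for convergence. We do not obtain a rate of convergence.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Akian, M., S. Gaubert and R. Nussbaum (2016). Uniqueness of the fixed point of nonexpansive semidifferentiable maps. \emph{Trans. Amer. Math. Soc.} 368.

Allen, T., C. Arkolakis and X. Li (2024). On the equilibrium properties of spatial models. \emph{American Economic Review: Insights} 6. Earlier version: NBER Working Paper 27837.

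Berman, A. and R. Plemmons (1994). \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM.

Berry, S., A. Gandhi and P. Haile (2013). Connected substitutes and invertibility of demand. \emph{Econometrica} 81.

Berry, S., J. Levinsohn and A. Pakes (1995). Automobile prices in market equilibrium. \emph{Econometrica} 63.

Bifulco, P., J. Gl\"uck, O. Krebs and B. Kukharskyy (2022). Single and attractive: Uniqueness and stability of economic equilibria under monotonicity assumptions. arXiv:2209.02635.

Bonnet, O., A. Galichon, Y.-W. Hsieh, K. O'Hara and M. Shum (2022). Yogurts choose consumers? Estimation of random-utility models via two-sided matching. \emph{Review of Economic Studies} 89.

Cao, Z. and S. Wang (2026). Hilbert elasticity. arXiv:2612.40982.

Cima, A., A. van den Essen, A. Gasull, E. Hubbers and F. Ma\~nosas (1997). A polynomial counterexample to the Markus--Yamabe conjecture. \emph{Adv. Math.} 131.

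Coogan, S. (2019). A contractive approach to separable Lyapunov functions for monotone systems. \emph{Automatica} 106.

Crandall, M. and L. Tartar (1980). Some relations between nonexpansive and order preserving mappings. \emph{Proc. Amer. Math. Soc.} 78.

\'Cwiszewski, A. and W. Kryszewski (2026). A spectral approach to fixed points in product spaces. arXiv:2610.22666.

Dancer, E. N. and P. Hess (1991). Stability of fixed points for order-preserving discrete-time dynamical systems. \emph{J. Reine Angew. Math.} 419.

Facchinei, F. and C. Kanzow (1999). Beyond monotonicity in regularization methods for nonlinear complementarity problems. \emph{SIAM J. Control Optim.} 37.

Gale, D. and H. Nikaido (1965). The Jacobian matrix and global univalence of mappings. \emph{Math. Ann.} 159.

Gowda, M. S. and R. Sznajder (1999). Weak univalence and connectedness of inverse images of continuous functions. \emph{Math. Oper. Res.} 24.

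Hendrickx, J. and J. Tsitsiklis (2013). Convergence of type-symmetric and cut-balanced consensus seeking systems. \emph{IEEE Trans. Automat. Control} 58.

Irarrazabal, A., A. Moxnes and L. D. Opromolla (2015). The tip of the iceberg: A quantitative framework for estimating trade costs. \emph{Review of Economics and Statistics} 97.

Lemmens, B. and R. Nussbaum (2012). \emph{Nonlinear Perron--Frobenius Theory}. Cambridge University Press.

Lins, B. (2023a). A unified approach to nonlinear Perron--Frobenius theory. arXiv:2111.01219.

Lins, B. (2023b). Convergence of iterates in nonlinear Perron--Frobenius theory. arXiv:2207.14098.

Mierczy\'nski, J. (1987). Strictly cooperative systems with a first integral. \emph{SIAM J. Math. Anal.} 18.

Mor\'e, J. and W. Rheinboldt (1973). On $P$- and $S$-functions and related classes of $n$-dimensional nonlinear mappings. \emph{Linear Algebra Appl.} 6.

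Nussbaum, R. (1988). Hilbert's projective metric and iterated nonlinear maps. \emph{Mem. Amer. Math. Soc.} 391.

Rheinboldt, W. (1970). On $M$-functions and their application to nonlinear Gauss--Seidel iterations and to network flows. \emph{J. Math. Anal. Appl.} 32.
\par}

\appendix
\section*{Appendix}

Appendix~\ref{app:matrix} recalls facts about matrices, and Appendix~\ref{app:F} draws consequences from Definition~\ref{def}. Appendix~\ref{app:bounded} proves that orbits are bounded. Appendix~\ref{app:proof} completes the proofs.

For vectors, $x\le y$ and $x\ll y$ denote weak and strict inequality in every coordinate. We write $x\vee y$ for the componentwise maximum, $x^+=x\vee0$, $x^-=(-x)^+$, $\one=(1,\dots,1)^\tp$ and $\norm x=\sum_i\abs{x_i}$.

\section{Principal minors and non-negative matrices}\label{app:matrix}

We use the Perron--Frobenius theorem in the following form (Berman and Plemmons, 1994, Chapter~2). If $A\ge0$, then $\rho(A)$ is an eigenvalue with a non-negative eigenvector, and no principal submatrix has a larger spectral radius. If $A$ is also irreducible, this eigenvalue is simple, its left and right eigenvectors can be chosen strictly positive, and every proper principal submatrix has a smaller spectral radius. For every real matrix, $\rho(A)\le\rho(\abs A)$.

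\begin{lemma}\label{lem:matrix}
Let $A,B\in\R^{N\times N}$.
\begin{enumerate}[\upshape (a)]
\item If $\rho(\abs A)\le1$, all principal minors of $I-A$ are non-negative. If moreover $\abs A$ is irreducible or $\rho(\abs A)<1$, those of order less than $N$ are positive.
\item If $A\ge0$ and all principal minors of $I-A$ are non-negative, then $\rho(A)\le1$. If moreover those of order less than $N$ are positive, then $A$ is irreducible or $\rho(A)<1$.
\item If $B$ is singular and its principal minors of order $N-1$ are positive, there are vectors $r,\pi$ with $r_i\pi_i>0$ for all $i$ such that $\ker B=\R r$ and $\operatorname{range}B=\pi^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A principal minor of $I-A$ is the product of the numbers $1-\mu$, where $\mu$ runs through the eigenvalues of a principal submatrix of $A$. Non-real eigenvalues come in conjugate pairs, and $\abs\mu\le1$. Under the additional assumption, $\abs\mu<1$ for proper submatrices.

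(b) Expansion in principal minors gives $\det(tI+I-A)\ge t^N$ for $t>0$, so $\rho(A)\le1$. If $A$ is reducible, it is block triangular after a permutation. Then $\rho(A)$ is an eigenvalue of a proper principal submatrix, and so differs from $1$.

(c) The matrix $B$ has rank $N-1$. Its adjugate therefore has the form $r\pi^\tp$ with $Br=0$ and $\pi^\tp B=0$. The diagonal entries of the adjugate are the minors in question.
\end{proof}

We also need the following classical consequence of the Gale--Nikaido theorem.

\begin{theorem}[Mor\'e and Rheinboldt, 1973]\label{thm:P0}
Let $f:\R^N\to\R^N$ be continuously differentiable, and let all principal minors of $Df(z)$ be non-negative for every $z$. Then for all $x\ne y$ there is an index $i$ with
\[
x_i\ne y_i\qquad\text{and}\qquad(x_i-y_i)\big(f_i(x)-f_i(y)\big)\ge0 .
\]
\end{theorem}

\section{Analysis of the properties of $F$}\label{app:F}

\subsection{Logarithmic coordinates}

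Following BGKK, put $G(z)=\ln F(e^z)$, so that $DG(z)=E(e^z)$. Put also
\[
f(z)=z-G(z).
\]
Equilibria correspond to zeros of $f$. Translating the coordinates, or multiplying them by non-zero constants, conjugates $DG$ by a diagonal matrix and preserves all principal minors. If $F$ is monotone, we multiply $z_j$ by $\sigma_j$. Then $DG\ge0$, so $G$ is order-preserving.

Throughout this appendix $F$ is non-amplifying, so Theorem~\ref{thm:P0} applies to $f$.

\begin{lemma}\label{lem:curve}
Let $f(a)=0$, let $F$ be linked at the corresponding point, and let $Df(a)$ be singular. Let $r$ be its null vector with $r_1=1$. There is a $C^1$ curve $\gamma(t)$, defined for $t$ near $a_1$ and containing all zeros of $f$ near $a$, such that
\[
\gamma_1(t)=t,\qquad\gamma(a_1)=a,\qquad\gamma'(a_1)=r,\qquad f(\gamma(t))=(\phi(t),0,\dots,0),
\]
where $\phi$ is non-decreasing.
\end{lemma}

\begin{proof}
Let $\Delta(z)$ be the minor of $Df(z)$ without the first row and column. It is positive near $a$. The implicit function theorem solves $f_2=\dots=f_N=0$ for $z_2,\dots,z_N$, and this defines $\gamma$ and $\phi$. We have $Df(\gamma)\gamma'=(\phi',0,\dots,0)$ and $\gamma_1'=1$. Cramer's rule gives $\phi'=\det Df(\gamma)/\Delta(\gamma)\ge0$. In particular $\phi'(a_1)=0$, so $\gamma'(a_1)=r$.
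\end{proof}

\subsection{A comparison principle}

The next lemma is standard in the theory of M-functions and of regularized $P_0$-functions (Rheinboldt, 1970; Facchinei and Kanzow, 1999). We include the proof.

\begin{lemma}\label{lem:comp}
Let $G$ be order-preserving, let $\eps>0$, and put $f_\eps(z)=f(z)+\eps z$.
\begin{enumerate}[\upshape (a)]
\item If $f(x)\ll f(y)$, or if $f_\eps(x)\le f_\eps(y)$, then $x\le y$.
\item The map $f_\eps$ is a homeomorphism of $\R^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $x\not\le y$. Theorem~\ref{thm:P0}, applied to $x\vee y$ and $y$, gives an index $i$ with $x_i>y_i$ and $f_i(x\vee y)\ge f_i(y)$. Since $G$ is order-preserving,
\[
f_i(x)=x_i-G_i(x)\ge x_i-G_i(x\vee y)=f_i(x\vee y)\ge f_i(y).
\]
This contradicts either hypothesis.

(b) The map $f_\eps$ is injective by (a), and open because $\det Df_\eps\ge\eps^N$. It remains to show that it is proper, since its image is then closed as well as open.

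Let $\norm{x^m}\to\infty$. After passing to a subsequence, each coordinate is bounded or tends to $\pm\infty$. Let $y^m$ be $x^m$ with the unbounded coordinates replaced by zero. By Theorem~\ref{thm:P0}, along a further subsequence some unbounded coordinate $i$ satisfies $x_i^m(f_i(x^m)-f_i(y^m))\ge0$. Therefore $\abs{f_i(x^m)+\eps x_i^m-f_i(y^m)}\ge\eps\abs{x_i^m}\to\infty$. Since $(y^m)$ is bounded, $f_\eps(x^m)$ is unbounded.
\end{proof}

\subsection{An approximate Walras' law}

Let $G$ be order-preserving with $G(0)=0$. Suppose that $A=DG(0)$ is irreducible or has spectral radius less than one. Then there is $\pi\gg0$ with $\pi^\tp A\le\pi^\tp$ and $\pi^\perp\subseteq\operatorname{range}(I-A)$. Indeed, take $\pi^\tp=\one^\tp(I-A)^{-1}$ if $\rho(A)<1$, and the left Perron vector if $\rho(A)=1$. After multiplying each $z_i$ by $\pi_i$ we have
\begin{equation}\label{eq:normal}
G(0)=0,\qquad\one^\tp A\le\one^\tp,\qquad\one^\perp\subseteq\operatorname{range}(I-A).
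\end{equation}
The next lemma says that small total losses can finance only slightly larger total gains. The point is that $x$ may be arbitrarily far from the equilibrium.

\begin{lemma}\label{lem:walras}
Let $G$ be order-preserving and satisfy \eqref{eq:normal}. For every $\kappa\in(0,1]$ there is $\delta>0$ such that, for all vectors $x,p,q\ge0$,
\[
G(x)\ge x+p-q\quad\text{and}\quad\norm q\le\delta\qquad\Longrightarrow\qquad\norm p\le(1+\kappa)\norm q .
\]
\end{lemma}

\begin{proof}
Choose $C>0$ such that every $v\in\one^\perp$ equals $(I-A)y$ for some $y$ with $\norm y\le C\norm v/4$. Put $\varrho(z)=f(z)-(I-A)z$. Choose $\delta$ such that $\norm{\varrho(z)}\le\kappa\norm z/(2NC)$ whenever $\norm z\le C\delta$.

Suppose that $\norm p>(1+\kappa)\norm q$. If $q=0$, we may enlarge it slightly. We may then shrink $p$, so that $\norm p=(1+\kappa)\norm q>0$. The vector
\[
v=q-p+\frac{\kappa\norm q}{N}\one
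\]
lies in $\one^\perp$ and has norm at most $4\norm q$. So $v=(I-A)y$ with $\norm y\le C\norm q$, and
\[
f(y)\ge v-\frac{\kappa\norm q}{2N}\one\gg q-p\ge f(x).
\]
Lemma~\ref{lem:comp}(a) gives $0\le x\le y$, so $\norm x\le C\norm q$. Consequently
\[
\one^\tp f(x)=\one^\tp(I-A)x+\one^\tp\varrho(x)\ge-\kappa\norm q/2 .
\]
But $\one^\tp f(x)\le\norm q-\norm p=-\kappa\norm q$, a contradiction.
\end{proof}

\section{A boundedness result for monotone dynamical systems}\label{app:bounded}

\begin{theorem}\label{thm:bounded}
Let $G:\R^N\to\R^N$ be continuously differentiable, with $DG(z)\ge0$ and $\rho(DG(z))\le1$ for all $z$. Suppose that $G$ has a fixed point at which $DG$ is irreducible or has spectral radius less than one. Then every orbit of $G$ is bounded.
\end{theorem}

It helps to think of the coordinates as amounts of liquid in connected vessels. Lemma~\ref{lem:walras} allows each transfer to create a little liquid, and infinitely many transfers could create an unbounded amount. We assign a level to each vessel and construct a potential that falls in proportion to the amount transferred. Two ingredients have precedents. Taking maxima with comparison points, as in Step~4, is the device of Crandall and Tartar (1980). The potential generalizes the sums of ordered coordinates used for averaging systems by Hendrickx and Tsitsiklis (2013).

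\begin{proof}
By Lemma~\ref{lem:matrix}(a), the results of Appendix~\ref{app:F} apply, and we may assume \eqref{eq:normal}. The orbit of any $z$ lies between the orbits of $-z^-$ and $z^+$, and the map $z\mapsto-G(-z)$ satisfies the same hypotheses as $G$. So it suffices to bound an orbit $z^n=G^n(z^0)$ with $z^0\ge0$. All its points are non-negative. Put
\[
\beta=4^{N^2},\qquad\kappa=\frac1{2^{N+2}N\beta},
\]
and take $\delta$ from Lemma~\ref{lem:walras}.

\medskip\noindent\emph{Step 1: Running maxima.}
For integers $0\le a\le b$ let $M(a,b)=z^a\vee\dots\vee z^b$. For $a<b$ let $q(a,b)=M(a,b)-M(a+1,b)\ge0$. Since $G$ is order-preserving,
\begin{equation}\label{eq:window}
G(M(a,b))\ge M(a+1,b+1),\qquad\text{and hence}\qquad f(M(a,b))\le q(a,b).
\end{equation}
Fix $a$ and let $b\to\infty$. If coordinate $i$ is unbounded along the orbit, then $q_i(a,b)$ is eventually zero. Otherwise it tends to $\sup_{n\ge a}z_i^n-\sup_{n\ge a+1}z_i^n$. So the limit $\eta_a=\lim_b\norm{q(a,b)}$ exists, and $\sum_a\eta_a<\infty$ by telescoping.

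Let $\eta_a<\delta$. For large $b$, apply Lemma~\ref{lem:walras} with $x=M(a,b)$, $q=q(a,b)$ and $p=M(a+1,b+1)-M(a+1,b)$. This gives
\[
\limsup_{b\to\infty}\big(\norm{M(a+1,b+1)}-\norm{M(a+1,b)}\big)\le2\eta_a .
\]
Hence $\limsup_b\norm{M(0,b)}/b\le2\eta_a$. Since $\eta_a\to0$, we obtain $\norm{M(0,b)}=o(b)$.

We can therefore make the following choices. First take $a_0$ so large that, with $a_n=a_0+n$, the numbers $\lambda_n=\eta_{a_n}+2^{-a_n}$ satisfy
\begin{equation}\label{eq:lambda}
\sum_{n\ge0}\lambda_n\le\frac{\delta}{2N}.
\end{equation}
Then take $b_0$ so large that
\begin{equation}\label{eq:R}
b_0-a_0\ge N^2+\frac{8NR}{\delta},\qquad\text{where }R=2^N\norm{M(a_0,b_0)}+2^{N+1}\delta .
\end{equation}

\medskip\noindent\emph{Step 2: An auxiliary sequence.}
Put $x^n=M(a_n,b_n)$, where $b_{n+1}$ is defined as follows as long as $a_n<b_n$.
\begin{itemize}
\item If $\norm{q(a_n,b_n)}>\delta/2$, put $b_{n+1}=b_n$ and call step $n$ a \emph{cut}.
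\item Otherwise put $b_{n+1}=b_n+1$ and call step $n$ a \emph{slide}.
\end{itemize}
The total decrease and the total gain in step $n$ are
\[
d_n=\norm{(x^n-x^{n+1})^+},\qquad g_n=\norm{(x^{n+1}-x^n)^+}.
\]
In a cut, $g_n=0$ and $d_n>\delta/2$. In a slide, $d_n\le\delta/2$, and $x^{n+1}\le G(x^n)$ by \eqref{eq:window}.

Let $c_T$ be the number of cuts among the steps $0,\dots,T-1$. We claim that, for every $T\ge1$,
\begin{equation}\label{eq:claim}
b_n-a_n\ge N^2\ \text{ for all }n<T\qquad\Longrightarrow\qquad\norm{x^T}+\frac{\delta}{8N}\,c_T\le R .
\end{equation}
This implies the theorem. Indeed $b_T-a_T=b_0-a_0-c_T$, so \eqref{eq:R} and \eqref{eq:claim} show by induction that $b_T-a_T\ge N^2$ for all $T$. Hence $\norm{z^{a_0+T}}\le\norm{x^T}\le R$ for all $T$.

From now on, fix $T$ satisfying the hypothesis of \eqref{eq:claim}, and consider only steps $n<T$.

\medskip\noindent\emph{Step 3: Levels.}
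For each $n<T$ choose $b\ge b_n$ with $\norm{q(a_n,b)}<\lambda_n$, and put $y^n=M(a_n,b)$. Then $x^n\le y^n$, and $f(y^n)\ll\lambda_n\one$ by \eqref{eq:window}. Choose $\eps>0$ such that $f_\eps(y^n)\le\lambda_n\one$ for all $n<T$, and define
\[
w(\lambda)=f_\eps^{-1}(\lambda\one),\qquad\lambda\ge0 .
\]
By Lemma~\ref{lem:comp}, $w$ is continuous and non-decreasing, $w(0)=0$, and $y^n\le w(\lambda_n)$. The defining equation reads $(1+\eps)w(\lambda)=G(w(\lambda))+\lambda\one$. Therefore
\begin{equation}\label{eq:w}
x^n\le w(\lambda_n)\quad(n<T),\qquad G(w(\lambda))\ge w(\lambda)-\lambda\one\quad(\lambda\ge0).
\end{equation}
The same equation shows that each $w_i$ grows at a rate of at least $1/(1+\eps)$. So $w_i$ is an increasing homeomorphism of $[0,\infty)$. We call $\ell_i^n=w_i^{-1}(x_i^n)$ the \emph{level} of coordinate $i$ at time $n$.

\medskip\noindent\emph{Step 4: The potential.}
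For $S\subseteq\{1,\dots,N\}$ and $x\ge0$ define
\[
V_S(x)=\min_{\lambda\ge0}\Big\{\sum_{i\in S}w_i(\lambda)+\norm{(x-w(\lambda))^+}\Big\},\qquad V(x)=\sum_SV_S(x).
\]
The minimum is attained, because the expression in braces is continuous, and is non-decreasing in $\lambda$ once $w(\lambda)\ge x$. Each $V_S$ is non-decreasing in $x$, and
\begin{equation}\label{eq:VS}
\sum_{i\in S}x_i\le V_S(x)\le\norm x,\qquad\text{so}\qquad\norm x\le V(x)\le2^N\norm x .
\end{equation}
The first inequality is an equality if, for some $\lambda$, we have $x_i\ge w_i(\lambda)$ for $i\in S$ and $x_i\le w_i(\lambda)$ for $i\notin S$.

We show that, for every $S$ and every step,
\begin{equation}\label{eq:onestep}
V_S(x^{n+1})-V_S(x^n)\le\xi_n:=\kappa d_n+2N\lambda_n .
\end{equation}
For a cut this is clear, since $x^{n+1}\le x^n$. For a slide, \eqref{eq:w} lets us choose a minimizer $\lambda\le\lambda_n$ for $V_S(x^n)$. Write $w=w(\lambda)$ and $h=(x^{n+1}\vee w)-(x^n\vee w)$. Using the same $\lambda$ for $x^{n+1}$ bounds the left side of \eqref{eq:onestep} by $\one^\tp h$. By \eqref{eq:w},
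\[
G(x^n\vee w)\ge x^{n+1}\vee(w-\lambda\one)\ge(x^n\vee w)+h^+-(h^-+\lambda\one).
\]
Here $\norm{h^-}\le d_n\le\delta/2$, and $N\lambda\le\delta/2$ by \eqref{eq:lambda}. Lemma~\ref{lem:walras} gives $\norm{h^+}\le(1+\kappa)(\norm{h^-}+N\lambda_n)$. Hence $\one^\tp h\le\xi_n$.

\medskip\noindent\emph{Step 5: Good steps lower the potential.}
Let $J_i^n$ be the open interval between $\ell_i^n$ and $\ell_i^{n+1}$. An ordered pair $(i,k)$ \emph{crosses} in step $n$ if coordinate $i$ strictly rises, coordinate $k$ strictly falls, and $J_i^n\cap J_k^n\ne\emptyset$. Call the step \emph{bad} if some pair crosses and $d_n<2g_n$. Call it \emph{good} otherwise. Every cut is good. We show that in a good step some set $S$ satisfies
\begin{equation}\label{eq:good}
V_S(x^{n+1})-V_S(x^n)\le\xi_n-\frac{d_n}{2N}.
\end{equation}

If $d_n\ge2g_n$, take $S=\{1,\dots,N\}$. By \eqref{eq:VS}, the left side is then $g_n-d_n\le-d_n/2$.

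Otherwise no pair crosses, and by \eqref{eq:onestep} we may assume that $d_n>0$. Choose $k$ with $x_k^n-x_k^{n+1}\ge d_n/N$. Let $U$ be the union of the intervals $J_i^n$ of the falling coordinates, and let $(\alpha,\alpha')$ be the component of $U$ that contains $J_k^n$. No interval $J_i^n$ contains $\alpha$ or $\alpha'$. For a falling coordinate this holds because $(\alpha,\alpha')$ is a component. For a rising coordinate it holds because $J_i^n$ is open and disjoint from $U$.

For $\lambda\in\{\alpha,\alpha'\}$ let $S(\lambda)$ be the set of those $i$ for which both $\ell_i^n$ and $\ell_i^{n+1}$ are at least $\lambda$. For all other $i$, both levels are at most $\lambda$. So $V_{S(\lambda)}(x)=\sum_{i\in S(\lambda)}x_i$ at both $x=x^n$ and $x=x^{n+1}$. If $i\in S(\alpha)\setminus S(\alpha')$, both its levels lie in $[\alpha,\alpha']$, so $J_i^n\subseteq U$ and coordinate $i$ does not rise. This set contains $k$. Consequently
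\[
V_{S(\alpha)}(x^{n+1})-V_{S(\alpha)}(x^n)\le V_{S(\alpha')}(x^{n+1})-V_{S(\alpha')}(x^n)-\frac{d_n}N\le\xi_n-\frac{d_n}N,
\]
where the last inequality is \eqref{eq:onestep}. This proves \eqref{eq:good}.

\medskip\noindent\emph{Step 6: Bad steps are controlled by good ones.}
First, every bad step $n\ge1$ satisfies
\begin{equation}\label{eq:bad}
d_n\le4d_{n-1}.
\end{equation}
Step $n$ is a slide. If step $n-1$ is a cut, then $d_n\le\delta/2<d_{n-1}$. If it is a slide, then
\[
G(x^{n-1}\vee x^n)\ge x^n\vee x^{n+1}=(x^{n-1}\vee x^n)+(x^{n+1}-x^n)^+-(x^{n-1}-x^n)^+ .
\]
Lemma~\ref{lem:walras} gives $g_n\le2d_{n-1}$, and \eqref{eq:bad} follows from $d_n<2g_n$.

Second, there are no $N^2$ consecutive bad steps. Consider the steps $n,\dots,n+N^2-1$. Since $b_n-a_n\ge N^2$, we have
\[
x^m=M(a_m,b_n)\vee M(b_n,b_m)\qquad\text{for }n\le m\le n+N^2 .
\]
The first term is non-increasing in $m$ and the second is non-decreasing. So within these steps, a coordinate that has risen never falls afterwards.

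Suppose that $(i,k)$ crosses in two of these steps, $m<m'$. Coordinate $i$ does not fall after step $m$, and coordinate $k$ does not rise before step $m'$. The crossing in step $m$ gives $\ell_i^{m+1}>\ell_k^{m+1}$, and therefore
\[
\ell_i^{m'}\ge\ell_i^{m+1}>\ell_k^{m+1}\ge\ell_k^{m'} .
\]
Thus $J_i^{m'}$ lies above $J_k^{m'}$, a contradiction. So each ordered pair crosses at most once, and at most $N(N-1)$ of these $N^2$ steps are bad.

Let $\mathcal D$ be the sum of $d_n$ over the good steps $n<T$. A maximal run of bad steps either follows a good step or starts at $n=0$, and in the latter case $d_0\le\delta/2$. By \eqref{eq:bad} and $1+4+\dots+4^{N^2-1}\le\beta$,
\begin{equation}\label{eq:total}
\sum_{n<T}d_n\le\beta(\mathcal D+\delta).
\end{equation}

\medskip\noindent\emph{Step 7: Summation.}
Add \eqref{eq:onestep} over all sets and all steps, using \eqref{eq:good} for one set in each good step. By \eqref{eq:lambda}, \eqref{eq:total} and the choice of $\kappa$,
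\begin{align*}
V(x^T)-V(x^0)&\le2^N\kappa\sum_{n<T}d_n+2^{N+1}N\sum_{n<T}\lambda_n-\frac{\mathcal D}{2N}\\
&\le\frac{\mathcal D+\delta}{4N}+2^N\delta-\frac{\mathcal D}{2N}\;\le\;2^{N+1}\delta-\frac{\mathcal D}{4N}.
\end{align*}
Cuts are good steps, so $\mathcal D\ge c_T\delta/2$. Together with \eqref{eq:VS}, this gives \eqref{eq:claim}.
\end{proof}

\section{Proof of the mathematical main result}\label{app:proof}

\begin{proof}[Proof of the Main Theorem]
Let $Z$ be the set of zeros of $f$.

\medskip\noindent(i) Assume that $Z$ has more than one point.

\emph{The set $Z$ is totally ordered.} Let $a\ne b$ be in $Z$. Put $B=Df(a)$ and $S=\{i:a_i\ne b_i\}$. No vector $h$ supported in $S$ satisfies
\begin{equation}\label{eq:noh}
(b_i-a_i)(Bh)_i>0\qquad\text{for all }i\in S .
\end{equation}
Otherwise, for small $t>0$, the point $y=a+th$ would differ from $b$ exactly on $S$, with $(y_i-b_i)(f_i(y)-f_i(b))<0$ for all $i\in S$. This contradicts Theorem~\ref{thm:P0}.

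So the principal submatrix of $B$ indexed by $S$ is singular. Since $F$ is linked, $S$ contains all indices and $B$ itself is singular. In particular, $1$ is an eigenvalue of $E$ at every equilibrium.

Take $r=r(a)$ and $\pi$ from Lemma~\ref{lem:matrix}(c). If the numbers $\pi_i(b_i-a_i)$ did not all have the same sign, there would be $c_i>0$ with $\sum_i\pi_ic_i(b_i-a_i)=0$. The vector $(c_i(b_i-a_i))_i$ would then lie in the range of $B$, giving a solution of \eqref{eq:noh}. Hence $b-a$ has the sign pattern of $r(a)$ or of $-r(a)$. By symmetry the same is true with $r(b)$. After reflecting some coordinates, we may therefore take $r(a)\gg0$ for every $a\in Z$. Any two distinct points of $Z$ are then ordered by $\ll$.

\emph{The set $Z$ continues locally.} Let $a\ll b$ be in $Z$, and let $\gamma,\phi$ be given by Lemma~\ref{lem:curve} at $a$. For $t>a_1$ close to $a_1$, we have $\gamma(t)\ll b$ and $\phi(t)\ge0$. Suppose that $\phi(t)>0$. The Jacobian of $(f_2,\dots,f_N)$ with respect to $(z_2,\dots,z_N)$ is invertible at $\gamma(t)$. So a small perturbation gives a point $y\ll b$ with $f(y)\gg0=f(b)$, contradicting Theorem~\ref{thm:P0}. Thus $\gamma(t)\in Z$. In the same way, $\gamma(t)\in Z$ for $t<a_1$ close to $a_1$ if $Z$ contains a point below $a$.

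\emph{The set $Z$ is a curve.} Let $a\ll b$ be in $Z$ and let $a_1<t<b_1$. The set $\{c\in Z:a_1\le c_1\le t\}$ is closed and lies between $a$ and $b$, so it has a greatest element $c$. By the previous paragraph, $c_1=t$. Hence the first coordinate maps $Z$ bijectively onto an interval. The inverse map agrees locally with the curves $\gamma$, on one side at an endpoint. It is therefore continuously differentiable, with derivative $\gg0$.

If $F$ scales with $u\ne0$, then $Z$ contains the line $\ln x^*+\R u$. Distinct points of $Z$ differ in every coordinate, so $u_1\ne0$. The first coordinate then takes every real value on this line, and so the line is all of $Z$.

\medskip\noindent(ii) Choose coordinates in which $G$ is order-preserving. By Lemma~\ref{lem:matrix}(b), $\rho(DG)\le1$ everywhere, and at each $a\in Z$ the matrix $A=DG(a)$ is irreducible or has $\rho(A)<1$. Theorem~\ref{thm:bounded} shows that all orbits of $G$ are bounded. So all orbits of $F$ stay in compact subsets of $\R^N_{++}$.

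\emph{Lyapunov stability.} It suffices to find points $y^-\ll a\ll y^+$ arbitrarily close to $a$ with $f(y^-)\le0\le f(y^+)$. The order interval $[y^-,y^+]$ is then a neighborhood of $a$ that $G$ maps into itself. If $\rho(A)<1$, take $y^\pm=a\pm t(I-A)^{-1}\one$ for small $t>0$. If $\rho(A)=1$, the null vector $r$ in Lemma~\ref{lem:curve} is the positive Perron vector of $A$, and we take $y^\pm=\gamma(a_1\pm t)$.

\emph{Attractivity.} Let $(z^n)$ be an orbit and let $s=\limsup_nz^n$, taken componentwise. For each $\eps>0$ we eventually have $z^n\le s+\eps\one$, so $s\le G(s+\eps\one)$. Hence $s\le G(s)$. The orbit of $s$ is thus non-decreasing, and it is bounded. Its limit $\overline z$ is the least fixed point that is $\ge s$. In the same way we obtain a fixed point $\underline z\le\liminf_nz^n$. If $\underline z=\overline z$, the orbit converges. This covers the case of a unique equilibrium.

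Otherwise, part (i) shows that $\underline z\ll\overline z$ and that $Z$ contains points $\ll\overline z$ arbitrarily close to $\overline z$. By aperiodicity, $A=DG(\overline z)$ has a power $A^m$ with positive entries. Suppose that the orbit has an accumulation point $y\ne\overline z$. Then $y\le\overline z$, and for small $t>0$,
\[
G^m(y)\le G^m\big(\overline z-t(\overline z-y)\big)=\overline z-tA^m(\overline z-y)+o(t)\ll\overline z .
\]
Choose $c\in Z$ with $G^m(y)\ll c\ll\overline z$. The point $G^m(y)$ is also an accumulation point, so $z^n\le c$ for some $n$, and hence for all later $n$. This gives $s\le c$, contradicting the minimality of $\overline z$. So $\overline z$ is the only accumulation point of the bounded orbit, and $z^n\to\overline z$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The maps $cF$ and $F$ have the same elasticities. So (i) implies (iii) by Remark~\ref{rem}(a) and the Main Theorem. Clearly (iii) implies (ii).

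Suppose that (i) fails at $x$, and put $c=x/F(x)$. Let $G$ be the order-preserving logarithmic form of $cF$, and let $a$ be its fixed point corresponding to $x$. Let $r\gg0$ be the Perron vector of $DG(a)$, and choose $1<\mu<\rho(DG(a))$. There is $t_0>0$ such that $G(a+tr)\ge a+\mu tr$ for $0\le t\le t_0$. By induction, $G^n(a+tr)\ge a+\mu^ntr$ as long as $\mu^{n-1}t\le t_0$. For every $t\in(0,t_0]$, the orbit of $a+tr$ therefore reaches a point $\ge a+t_0r$. So $a$ is not Lyapunov stable, and (ii) fails.
\end{proof}

\end{document}
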